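# On the complexity of finding stationary points of ℓ₁-regularized Student's t-regression with noisy responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that noise in the responses does not remove the hardness of local minimization for ℓ₁-regularized Student's t-regression. Fix a noise law that has a density of bounded variation and a finite moment of some positive order. We construct worst-case designs with orthonormal rows, one-sparse signals of polynomial magnitude, and an inverse-polynomial parameter $\lambda_0$ with the following property. With probability at least $0.99$ over the noise, and for all regularization parameters in $[\lambda_0,2\lambda_0]$, every second-order stationary point encodes a solution of a PLS-hard problem, and every first-order stationary point encodes a solution of a UEOPL-hard problem. The solution can be read from the support of the point, or from any vector within distance one of it. The same holds for exponentially accurate approximate stationary points. Hence, for efficiently samplable noise, the polynomial dependence on $1/\varepsilon$ of existing second-order methods cannot be reduced to a polynomial in $\log(1/\varepsilon)$ over all designs, unless PLS has randomized polynomial-time algorithms.

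## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+\lambda\|x\|_1,\qquad f(x):=\sum_{i=1}^m\psi\big((Ax-b)_i\big),\qquad \psi(r):=\log(1+r^2),\tag{1.1}
$$
whose responses follow the linear model
$$
b=Ax^{\rm true}+\xi .\tag{1.2}
$$
The usual loss $\log(1+r^2/\nu)$ takes this form when $x$ and $b$ are measured in units of $\sqrt\nu$. Student's t-regression is a common robust model [3], and (1.1) is a standard test problem for proximal Newton-type methods [15, 24].

The full second-order necessary condition for an ℓ₁-regularized problem is a copositivity condition, which is NP-hard to check in general [19]. Zhu [24] therefore asks only that the Hessian be positive semidefinite on the support. Her two methods reach approximate versions of this relaxed condition in $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-3/2})$ iterations. Their link to exact stationary points is asymptotic: limits of the outputs as $\varepsilon\downarrow0$ satisfy the relaxed condition. The experiments in [24], run on data of the form (1.2), show a fast final convergence that the global bounds do not explain.

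Known lower bounds leave room for a much better guarantee on such data. Oracle bounds [6, 12] concern black-box functions, and hardness results for explicit problems [1, 10, 13, 14] use exactly specified data. Moreover, random perturbations are known to help in local search. Local max-cut is PLS-complete [20], yet its smoothed complexity is quasi-polynomial [8], and polynomial on complete graphs [2].

*We ask whether the noise in (1.2) allows one to get close to an exact stationary point of (1.1) in polynomial time, for every design.* We prove the following, for adversarially chosen $A$ with $AA^\top=I$, with $\|x^{\rm true}\|$ and $1/\lambda$ polynomially bounded, and with noise as in Assumption 1.1.

- **(i)** Finding a point that satisfies the relaxed second-order condition is PLS-hard. In particular, this applies to finding any local minimizer.
- **(ii)** Finding a first-order stationary point is UEOPL-hard. The class UEOPL contains the P-matrix linear complementarity problem and simple stochastic games [11].
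- **(iii)** Both statements remain true if one asks only for the support of such a point, for a vector within distance one of it, or for one of Zhu's weak approximate points at exponentially small tolerance.

The reduction succeeds with probability at least $0.99$ over the noise. It places no requirement on the objective value of the output. To our knowledge, these are the first hardness results for stationary points of a regression objective that survive noise of fixed size on every observation. The precise statements are Theorem 4.1 and Corollary 4.1.

The proof must overcome three difficulties.

1. Circuit simulations use exponentially small weights, which unit noise overwhelms. We fold each noisy observation by a sawtooth function, so that the noise becomes a nearly uniform phase. Averaging then leaves a small *relative* error at any prescribed scale (Subsection 4.2).
2. Relative errors still prevent a light variable from moving a heavy one. We pass verifiable witnesses upward through a chain of registers of slowly increasing weight (Section 3).
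3. Problem (1.1) has no constraints, and the loss may discard any row as an outlier. We show that no stationary point does so on the rows that carry the computation (Subsection 4.1).

**Assumption and notation.**

**Assumption 1.1.** The entries of $\xi$ are independent and have one fixed law. This law has a density $\rho$ of bounded variation, and $\mathbb E|\xi_1|^{4\zeta}<\infty$ for some $\zeta\in(0,1/4]$.

Gaussian, uniform, Cauchy and all Student's t laws qualify. Constants and polynomial exponents may depend on the law. We use $|\psi'|\le1$, $|\psi''|\le2$ and $|\psi'''|\le3$. We write $H_J$ for a principal submatrix of a symmetric matrix $H$, and ${\rm clip}$ for the projection onto $[-1,1]$.

**Organization.** Section 2 gives the stationarity notions and the source problem of the reduction. Section 3 builds a piecewise linear problem that tolerates relative errors. Section 4 embeds it in (1.1) and proves the main results. Section 5 concludes.

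## 2 Approximate stationary points and related work

### 2.1 Approximate stationary points

Let $g(x)$ be the least-norm element of $\nabla f(x)+\lambda\partial\|x\|_1$.

**Definition 2.1.** A point $x$ is an *$\varepsilon$-first-order point* if $\|g(x)\|_\infty\le\varepsilon$. It is an *$\varepsilon$-second-order point* if, in addition, $(\nabla^2f(x))_{{\rm supp}(x)}\succeq-\varepsilon I$. We use the same terms for weighted ℓ₁ penalties.

For $\varepsilon=0$, the second notion is the relaxed condition of [24]. Every local minimizer satisfies it, and one exists because $\varphi$ is coercive.

A *weak $\varepsilon$-1o point* in the sense of [24] satisfies $\|g^\varepsilon(x)\|\le\varepsilon$. Here $g^\varepsilon_j=g_j$ if $|x_j|>\varepsilon^{1/2}$, and $|g_j^\varepsilon|=\max\{|\nabla_jf|-\lambda-\varepsilon^{3/4},0\}$ otherwise. A *weak $(\varepsilon,\varepsilon^{1/2})$-2o point* also has a diagonally scaled Hessian bounded below by $-\varepsilon^{1/2}I$ on the support. The scaling factor is one wherever $|x_j|>\varepsilon^{1/2}$.

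**Lemma 2.1.** *Let $AA^\top=I$ and $\varepsilon\le1$. Obtain $x'$ from $x$ by zeroing the entries of magnitude at most $\varepsilon^{1/2}$. If $x$ is a weak $\varepsilon$-1o point, then $x'$ is a $4\sqrt{n\varepsilon}$-first-order point. If $x$ is a weak $(\varepsilon,\varepsilon^{1/2})$-2o point, then $x'$ is a $4\sqrt{n\varepsilon}$-second-order point.*

*Proof.* The gradient and Hessian of $f$ have Lipschitz constants $2$ and $3$, and $\|x-x'\|\le\sqrt{n\varepsilon}$. Hence $\|g(x')\|_\infty\le\varepsilon+\varepsilon^{3/4}+2\sqrt{n\varepsilon}$. In the second case, the Hessian at $x'$ is at least $-(\varepsilon^{1/2}+3\sqrt{n\varepsilon})I$ on ${\rm supp}(x')$. ∎

### 2.2 A line-following problem

A *line instance* consists of Boolean circuits that define a set of *live* strings, a successor map $S$ and a $D$-bit index $V$, together with a live string $a^0$ of index $0$. An *end* is a live string $a$ such that $S(a)$ is not live or $V(S(a))\ne V(a)+1$. A *collision* is a pair of distinct live strings with the same index.

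**Lemma 2.2.** *Finding an end is PLS-hard. Finding an end or a collision is UEOPL-hard.*

*Proof.* If "live" means $S(a)\ne a$, the second problem is UniqueForwardEOPL+1, which is UEOPL-complete [11].

For the first, we use the PLS-complete problem Iter [18, 9]. Given a circuit $C$ on $D$-bit integers with $C(0)>0$, it asks for an $a$ with $C(a)<a$, or with $C(C(a))=C(a)>a$. Call $(a,t)$ live if $t\le a<C(a)$, and put $V(a,t)=t$ and $S(a,t)=(C(a),t+1)$. At an end we have $C(C(a))\le C(a)$, so $a$ or $C(a)$ solves Iter. ∎

### 2.3 Related work

The closest results concern unperturbed problems. Ahmadi and Zhang [1] show that approximating a local minimizer of a quadratic over a polytope is NP-hard. Fearnley, Goldberg, Hollender and Savani [10] show that finding KKT points of box-constrained quadratic programs is CLS-complete, and this persists with two negative eigenvalues [13]. Kontogiannis, Panageas and Pollatos [14] prove PLS-completeness for the constrained analogue of Definition 2.1.

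On the positive side, statistical assumptions on the design yield well-behaved stationary points of robust regression [16, 17]. Our designs are not meant to satisfy those assumptions. Smoothed complexity measures for continuous optimization are studied in [7].

We borrow several ideas. Geometrically decreasing gate weights are standard in PLS reductions [20], and Skopalik and Vöcking [22] obtained PLS-hardness under multiplicative errors for congestion games. Binary search in which only positive answers are witnessed goes back to Buss and Krajíček [5]. Repeated folding as a representation of a quadratic appears in [4, 23]. Using noise to average out a periodic nonlinearity is known as dithering [21].

## 3 A piecewise linear problem that tolerates relative errors

### 3.1 Construction

Let $Q\ge64$ be a power of four, fixed below, and set
$$
\alpha:=\frac1{32Q},\qquad \eta:=\frac{\alpha}{4Q^2}.
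$$
The variables are $v\in\mathbb R^d$, and a positive sign means true. A *clause* is a set of literals $\pm v_i$. For a list $\Phi$ of clauses, let $\Sigma_\Phi(v):=\sum_{\mathcal C\in\Phi}\max_{l\in\mathcal C}(l-1)$.

A *switch* $\tau$ is a function
$$
\mu_\tau\max\Big\{0,\ h_\tau+\Sigma_{\Phi_\tau}(v)+\alpha\sum_{i\in O_\tau}\big|u_i(v)+v_i/2\big|\Big\}.\tag{3.1}
$$
It has a *scale* $\mu_\tau>0$, a *guard* $\Phi_\tau$ of at most $Q$ clauses, and at most $Q$ *outputs* $O_\tau$. Each $u_i$ is affine, has coefficients in $\{0,\pm1\}$, and does not involve the outputs. Unless stated otherwise, $h_\tau=1/4$. The clause terms and the terms $\alpha|\cdot|$ are the *inner terms*. We view $|z|$ as $\max\{z,-z\}$.

A *selection* $\theta$ assigns a probability vector to the arguments of every maximum. It is *pure* if these vectors have entries in $\{0,1\}$. It is *admissible at $v$* if every argument of positive probability is within $\eta$ of its maximum at $v$.

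Let $\theta_\tau$ be the probability of the second argument in (3.1). We say that $\tau$ is *on* if $\theta_\tau=1$. The *force* of $\tau$ is $\theta_\tau\mu_\tau$ times the sum of the $\theta$-averaged gradients of its inner terms. Let $G\in\mathbb R^d$ be the total force of all switches.

**Definition 3.1.** Given weights $w_i>0$, a pair $(v,\theta)$ is an *equilibrium* if $\theta$ is admissible at $v$, $\|v\|_\infty\le1+\eta$, and
$$
G_i\ge\eta w_i\ \Rightarrow\ v_i\ge1,\qquad G_i\le-\eta w_i\ \Rightarrow\ v_i\le-1 .
$$
We call $v_i$ *Boolean* if $|v_i|\ge1$.

Fix a line instance. The *trace* of a string $a$ consists of $a$ and all gate values of the circuits for liveness and index. A *register* is a block of variables as long as a trace. Given bits $o_1,\dots,o_{k-1}$, let $\Phi_k(R)$ be a polynomial-size list of clauses which says that

> $R$ is the trace of a live string whose index has binary expansion $o_1\cdots o_{k-1}10\cdots0$.

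We include in $\Phi_k(R)$ the clause $\{R_i,-R_i\}$ for every entry of $R$.

The switches are grouped in ordered *stages*. For $k=1,\dots,D$ in turn, there are a *chain* with output register $T_k$, a *reader* with output $o_k$, and *gates* that compute $T_k\wedge o_k$ entrywise. Further gates use these conjunctions and the bits $o_k$ to compute:

- the string $a^*$ stored in $T_k$ for the last true $o_k$, or $a^*=a^0$ if there is none;
- the trace $\bar R$ of $S(a^*)$.

Each gate is one stage. Choose $Q$ at least as large as the number $I$ of stages, the register length, and the length of each $\Phi_k$. Stage number $j$ has scale $4^{-Q}Q^{-5j}$. Put $\mu_*:=4^{-Q}Q^{-5(I+1)}$. A stage of scale $\mu$ is built as follows.

- **Gate.** It is one unguarded switch of scale $\mu$ with one output. We take $u=\pm1$ for a constant, $u=-v_p$ for NOT, and $u=v_p+v_q-1$ with $p\ne q$ for AND.
- **Reader $k$.** It has two switches with output $o_k$. The first is unguarded, with scale $\mu$ and $u=-1$. The second has guard $\Phi_k(T_k)$, scale $2\mu$, $u=1$ and $h_\tau=1/8$.
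- **Chain $k$.** Let $4^L\mu_*=\mu$. There are registers $R_0,\dots,R_L=T_k$ and switches $\tau_0,\dots,\tau_{L+1}$, where $\tau_t$ has scale $4^t\mu_*$. The switch $\tau_0$ is unguarded, with outputs $R_0$ and $u=\bar R$. For $1\le t\le L$, the switch $\tau_t$ has guard $\Phi_k(R_{t-1})$, outputs $R_t$ and $u=R_{t-1}$. The switch $\tau_{L+1}$ has guard $\Phi_k(T_k)$ and no outputs.

Let $\mu_i:=4^t\mu_*$ for the entries of $R_t$, and let $\mu_i$ be the stage scale for all other variables. Set $w_i:=Q^2\mu_i$. Then
$$
w_i=4^{-K_i}\quad\text{for integers}\quad Q\le K_i\le K:=\max_iK_i=Q^{O(1)},\qquad d=Q^{O(1)}.
$$

### 3.2 Analysis of the equilibria

Define the *influence* of $\tau$ on $v_i$ as $\mu_\tau$ times the sum, over its inner terms, of the largest absolute coefficient of $v_i$. This is at most $2Q\mu_\tau$.

The scales within a stage sum to at most six times the stage scale. Outside its own stage, a stage output appears only in later stages and in the switches $\tau_0$. The other variables appear only in their own stage. So the switches outside the stage of $v_i$ have total influence at most
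$$
2Q\cdot7Q\cdot Q^{-5}\mu_i\le\alpha\mu_i/4=\eta w_i .\tag{3.2}
$$
The influence from its own stage is at most $(8Q+1)\mu_i$. Therefore
$$
\text{the total influence on $v_i$ is at most $w_i$, and so }|G_i|\le w_i.\tag{3.3}
$$

**Lemma 3.1.** *Let $(v,\theta)$ be an equilibrium. From any sign vector that agrees with $v$ wherever $|v_i|\ge2/3$, one can compute an end or a collision in polynomial time. If $\theta$ is pure, one obtains an end.*

*Proof.* We use three facts.

(F1) Suppose a stage exerts a force of magnitude at least $\alpha\mu_i/2$ on one of its own variables $v_i$. Then $v_i$ is Boolean and has the sign of that force. This follows from (3.2).

(F2) If $|u_i(v)|\ge2/3$, the only admissible sign in $|u_i+v_i/2|$ is that of $u_i$. A switch is on if it is unguarded, or if its guard is satisfied by Boolean variables, since the second argument in (3.1) is then at least $1/8$.

(F3) Suppose a chain switch with guard $\Phi_k(R)$ has $\theta_\tau>0$. Its second argument is at least $-\eta$, each clause term is at most $\eta$, and the output terms sum to at most $2Q\alpha=1/16$. So each clause term is at least $-\frac14-\frac1{16}-(Q+1)\eta\ge-\frac13$. Thus every clause has a literal of value at least $2/3$. It follows that all $|R_i|\ge2/3$ and that ${\rm sgn}(R)$ satisfies $\Phi_k$. All admissible literals are positive. With (F2), this shows that the force of the switch on $R_i$ has the sign of $R_i$ and magnitude at least $\theta_\tau\mu_\tau$.

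*Step 1: the readers and gates are correct.* Assume inductively that $o_1,\dots,o_{k-1}$ are Boolean, and consider chain $k$.

Suppose $\tau_{L+1}$ is on. By (F3), its force on $T_k$ dominates that of $\tau_L$. By (F1), $T_k$ is Boolean, and it satisfies $\Phi_k$. The guarded switch of the reader is then on, so $o_k$ is Boolean and true.

Suppose $\tau_{L+1}$ is not on. Then $\Sigma_{\Phi_k(T_k)}\le-\frac14+\eta$. The second argument of the guarded reader switch is at most $-\frac18+\eta+2\alpha<-\eta$, so that switch exerts no force. Hence $o_k$ is Boolean and false.

In both cases the gates $T_k\wedge o_k$ have $|u|\ge1-\eta$. By (F1) and (F2), these and all later gates have correct Boolean outputs. In particular, $a^*$ is live, its index is the integer $o$ with expansion $o_1\cdots o_D$, and $\bar R$ is the trace of $S(a^*)$.

*Step 2: a better witness climbs its chain.* Suppose $a^*$ is not an end. Then $S(a^*)$ is live with index $o+1$. Let $k$ be the last position at which $o_k$ is false. Then $\bar R$ satisfies $\Phi_k$.

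In chain $k$, consider the following statement: $\tau_t$ is on, and its force on $R_t$ is $(\alpha\mu_{\tau_t}/2)\varsigma_t$ for a sign vector $\varsigma_t$ that satisfies $\Phi_k$. This holds for $t=0$ by (F2). Suppose it holds for some $t\le L$.

- If $\theta_{\tau_{t+1}}=0$, or if ${\rm sgn}(R_t)=\varsigma_t$, then $\tau_{t+1}$ does not oppose this force, by (F3). So $R_t$ is Boolean with sign $\varsigma_t$, and $\tau_{t+1}$ is on by (F2).
- Otherwise, by (F3), ${\rm sgn}(R_t)$ and $\varsigma_t$ are distinct traces satisfying $\Phi_k$. They form a collision. If $\theta$ is pure, then $\tau_{t+1}$ is on in this case too.

If $\tau_{t+1}$ is on and $t<L$, the statement holds for $t+1$ with $\varsigma_{t+1}={\rm sgn}(R_t)$. But $\tau_{L+1}$ cannot be on, because $o_k$ is false. So $\theta$ is not pure, and a collision occurs among the registers and $\bar R$.

All strings used above are stored in entries of magnitude at least $2/3$. It therefore suffices to test $a^*$ and then all pairs of stored strings. ∎

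## 4 The regression instance

### 4.1 Evaluating max-networks by regression

A *max-network* has input coordinates followed by ordered *nodes*. Node $k$ has a set $J_k$ of *pieces*
$$
\ell_j(Z)=\ell_j(0)+\sum_{l<k}B_{lj}Z_l,
$$
and it evaluates to $Z_k=\max_{j\in J_k}\ell_j(Z)$. Set $B_{kj}=-1$ for $j\in J_k$, and $B_{lj}=0$ for $l>k$. This gives a matrix $B$ with one row per input or node and one column $B_j$ per piece.

Choose *offsets* $\Lambda_k$, equal to zero on the inputs, such that
$$
\lambda_j:=\Lambda_k-\ell_j(\Lambda)>0\qquad(j\in J_k).
$$
For $s\in[1,2]$, consider
$$
\min_x\ \frac1s\sum_l\psi\big((Bx-b)_l\big)+\sum_j\lambda_j|x_j| .\tag{4.1}
$$
Write $\chi:=\psi'/s$, $r:=b-Bx$, $y:=\chi(r)$ and $Z:=y+\Lambda$. Stationarity means $B_j^\top y\in\lambda_j\partial|x_j|$ for all $j$. By the choice of $\lambda_j$,
$$
B_j^\top y-\lambda_j=\ell_j(Z)-Z_k\qquad(j\in J_k).\tag{4.2}
$$

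For a node $k$, let $p_k:=-(Bx)_k=r_k-b_k$ and $X_k:=\sum_{j\in J_k}x_j$. If $x_j=\theta_jX_k$ with a probability vector $\theta$ on each $J_k$, then
$$
X_k=p_k+\sum_{l>k}X_l\sum_{j\in J_l}\theta_jB_{kj}.\tag{4.3}
$$
Conversely, for any $p$ and $\theta$, this backward recursion defines an $x$ with $(Bx)_k=-p_k$ at all nodes.

**Lemma 4.1.** *Let $x$ be stationary for (4.1). Let $\mathcal B$ be a set of nodes, let $J$ be the set of their pieces, and put $E_k:=\sum_{j\notin J}B_{kj}x_j$. Obtain $\hat Z$ from $Z$ by evaluating the nodes of $\mathcal B$ in order and keeping all other coordinates. Suppose that:*

- *(a) $\big|\sum_{l\notin\mathcal B}B_{lj}y_l\big|\le\lambda_j$ for $j\in J$;*
- *(b) $\sum_{k\in\mathcal B}|b_k-E_k|\,|y_k|<1/2$;*
- *(c) $\hat Z_k-\ell_j(\hat Z)<2\lambda_j$ for $k\in\mathcal B$ and $j\in J_k$;*
- *(d) recursion (4.3), restricted to $\mathcal B$, gives positive values for every $\theta$ when $p$ is replaced by any $\tilde p$ with $|\tilde p_k+b_k-E_k|\le1$.*

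*Then $Z=\hat Z$, and $|r_k|<1$ and $X_k>0$ for $k\in\mathcal B$. Moreover, $x_j\ge0$ for $j\in J$, and $x_j>0$ only if piece $j$ attains the maximum of its node.*

*Proof.* Put $\tilde p_k:=r_k-b_k+E_k$, so that $\sum_{j\in J}B_{kj}x_j=-\tilde p_k$ for $k\in\mathcal B$. Stationarity gives $\sum_{j\in J}x_jB_j^\top y=\sum_{j\in J}\lambda_j|x_j|$. By (a), it follows that $\sum_{k\in\mathcal B}\tilde p_ky_k\le0$. By (b), we get $\sum_{k\in\mathcal B}r_k\chi(r_k)<1/2$. Each term is nonnegative, and it is at least $1/2$ if $|r_k|\ge1$. Hence $|r_k|<1$, and (d) applies to $\tilde p$.

Let $\Delta:=Z-\hat Z$. By (4.2) and (c), $|B_j^\top(\hat Z-\Lambda)|\le\lambda_j$ for $j\in J$. So
$$
0\le\sum_{j\in J}x_jB_j^\top\Delta=-\sum_{k\in\mathcal B}\tilde p_k\Delta_k .
$$
For each $k\in\mathcal B$, pick a piece $j(k)$ that is maximal at $\hat Z$. By (4.2) and stationarity,
$$
t_k:=Z_k-\ell_{j(k)}(Z)=\Delta_k-\sum_{l<k}B_{l,j(k)}\Delta_l\ge0 .
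$$
Let $\tilde X_k>0$ be the values given by (d) for this choice of pieces. Then $\sum_k\tilde X_kt_k=\sum_k\tilde p_k\Delta_k\le0$. So $t=0$, and $\Delta=0$ by forward substitution.

Now (c) gives $B_j^\top y>-\lambda_j$, so $x_j\ge0$. If $x_j>0$, then (4.2) shows that piece $j$ is maximal. Finally, $X_k>0$ follows from (d) by backward induction. ∎

### 4.2 Turning additive noise into relative error

The continuous function $M\mapsto\mathbb E\psi''(M+\xi_1)$ has integral zero. It is not identically zero, since the Fourier transform $2\pi|t|e^{-|t|}$ of $\psi''$ vanishes only at $t=0$. So we can fix rationals $M$ and $\gamma_0>0$ such that
$$
\gamma:=-\mathbb E\chi'(M+\xi_1)\in[\gamma_0,2]\qquad\text{for all }s\in[1,2].
$$

On $[-1,1]$, define the sawtooth functions
$$
z_0(y):=y,\qquad z_k(y):=|z_{k-1}(y)|-2^{-k}.
$$
Take an integer $L$ and positive numbers $\beta,\omega,\iota$ with
$$
\beta\le\tfrac1{200},\qquad (L\omega)^\zeta\le\beta^2,\qquad \delta:=2^{-L}\le\omega^2,\qquad \iota\le\frac{\omega\delta}{4L}.\tag{4.4}
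$$
Let $e_1,\dots,e_L$ be deterministic functions on $[-1,1]$ whose absolute values and Lipschitz constants are at most $\omega^2$. Let $b=M+\xi_1$.

Consider a triple $(r,F,\sigma)\in\mathbb R\times[-1,1]\times[-1,1]^L$, and write $y=\chi(r)$ and $\pi_k=\sigma_1\cdots\sigma_k$. We call it a *state with load $F$* if $\sigma_k={\rm sgn}\,z_{k-1}(y)$ whenever $|z_{k-1}(y)|>\iota$, and
$$
\Big|\,b-r-\beta\Big(\sum_{k=1}^L(1+e_k(y))2^{-k}\pi_k+F\delta\pi_L\Big)\Big|\le\beta\iota .\tag{4.5}
$$

The next lemma says that $z_L(y)/\delta$ responds on average linearly to the load, however small $\delta$ is. Its proof is in Appendix A.

**Lemma 4.2.** *There is a constant $C\ge2$, depending only on the noise law, with the following property. There are functions $U$ and $W\ge0$ of $\xi_1$, bounded by $C$, with $|\mathbb EU|\le C\beta^2$ and $\mathbb EW\le C\beta^{1+\zeta}$, such that every state satisfies*
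$$
\big|z_L(y)/\delta-U+\beta\chi'(b)F\big|\le W,\qquad \beta\,\big|\chi'(r)\pi_L^2-\chi'(b)\big|\le W .
$$

The functions $U$ and $W$ do not depend on the state. The load may therefore depend on the noise in any way.

### 4.3 Construction

Start from the switches of Section 3. Choose the following positive rationals in order. Each of them and its reciprocal can be taken to be $Q^{O(1)}$.

| Parameter | Requirement |
|---|---|
| $c$ | $c=\eta^2/64$ |
| $\beta$ | $\beta\le c$ and $(2C+3)\beta^\zeta\le c\gamma_0$ |
| $\omega$ | $(K\omega)^\zeta\le\beta^2$ |
| $N$ | $N=\lceil K^2\beta^{-4}\rceil$ |
| $P$ | $P\ge100/c$, and (4.7) below holds with probability at least $0.995$ |
| $\kappa$ | $\kappa=\beta/P$ |
| $\Lambda_*$ | $\Lambda_*=(10^6QNdPn_0)^{-1}$, where $n_0$ is the number of nodes of one network |

The number of nodes does not depend on $P$, so a suitable $P$ exists by Markov's inequality. Put also $\iota:=3^{-K}$, $\bar\varepsilon:=7^{-K}$ and $\delta_i:=2^{-K_i}$.

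We take $Q$ larger than a suitable constant, so that any factor exponential in $Q$ dominates the polynomial parameters. In particular, (4.4) holds for every $L=K_i$.

We build one network for each *gain* $\hat\gamma\in\{\gamma_0(1+jc):j=0,1,\dots\}\cap[\gamma_0,2]$. Input rows have response $M+\xi_l$. The row of node $k$ has response $-P_k+\xi_k$, with $P_k$ given below.

**Channels.** Each variable $v_i$ has $N$ *channels*. A channel consists of an input $y$ and nodes $k=1,\dots,K_i$. With the convention $Z_0=\kappa y$, these are
$$
Z_k=\max_\pm\big\{\pm\tfrac12Z_{k-1}-\kappa4^{-k}\big\},\qquad 
\Lambda_k=4\kappa\big(\tfrac34\big)^k+\Lambda_*,\qquad 
P_k=P\Big(1+\frac{\omega^2(K_i-k)}{2K}\Big).
$$
They evaluate to $Z_k=\kappa2^{-k}z_k(y)$. Let $Z^{i,1},\dots,Z^{i,N}$ be the last nodes of these channels. Put $\Gamma:=N\hat\gamma\beta\kappa$, and regard $v_i$ as the affine function
$$
v_i:=2+\frac4{\Gamma w_i}\sum_{q=1}^NZ^{i,q}.\tag{4.6}
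$$

**Upper nodes.** Let $\Lambda':=100Nd\Lambda_*$ and $\Lambda'':=100Q\Lambda'$.

- Each $v_i$ has a *clipping node*
$$\frac{\Gamma w_i}{16}\max_{t\in c\mathbb Z\cap[-1,1]}\big\{(t-2)v_i-t^2/2\big\},$$
with offset $\Lambda'$ and $P_k=P$.
- Each inner term of a switch $\tau$, multiplied by $\Gamma\eta\mu_\tau/32$, is an *inner node*, with offset $\Lambda'$ and $P_k=cP$.
- Each switch has an *outer node*, with offset $\Lambda''$ and $P_k=P$. One piece is $0$. The other is $\Gamma\eta\mu_\tau h_\tau/32$ plus the sum of its inner nodes.

By (3.3), all entries of $B$ lie in $[-1,1]$. The constant terms of upper pieces are $Q^{O(1)}4^{-Q}$, so they are at most $\Lambda_*$ in magnitude. The last channel nodes have offsets at most $2\Lambda_*$. Hence each upper piece has a weight $\lambda_j$ within $3\%$ of the offset of its node.

In a channel, node $1$ has both weights equal to $\Lambda_1+\kappa/4$. For $k\ge2$, the smaller weight belongs to the piece with the plus sign and equals
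$$
\lambda_{k,+}=\kappa\big(\tfrac34\big)^{k-1}+\tfrac12\Lambda_*+\kappa4^{-k}.
$$
Thus all $\lambda_j$ lie in $[\Lambda_*/2,1]$. The event used to choose $P$ is
$$
|\xi_k|+1\le\frac{\omega^2P}{8K}\qquad\text{for every node row of every network.}\tag{4.7}
$$

### 4.4 Complexity results

All last nodes $Z^{i,q}$ of one variable have the same coefficient in each upper piece. So we may define the *load* $F_i$ by
$$
PF_i:=\sum_{j\text{ upper}}B_{lj}x_j ,
$$
where $l$ is any one of these nodes.

**Lemma 4.3.** *Suppose that (4.7) holds, and let $x$ be an $\bar\varepsilon$-first-order point of (4.1). Define $v$ by (4.6). Then the following hold.*

- *(a) $x\ge0$ and all $X_k>0$. The numbers $\theta_j=x_j/X_k$ define a selection that is admissible at $v$. Every piece $t$ of the $i$-th clipping node that lies in ${\rm supp}(x)$ satisfies $|t-{\rm clip}(v_i)|\le2c$.*
- *(b) The loads and forces satisfy*
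$$
\Big|2+4F_i-{\rm clip}(v_i)-\frac{\eta G_i}{2w_i}\Big|\le6c .\tag{4.8}
$$
*The same holds, with the same $v$, for the loads and forces obtained from (4.3) with the same $p$ and any $\theta'$ supported in ${\rm supp}(\theta)$.*
- *(c) Each channel of $v_i$ is in a state with load $F_i$ and $L=K_i$. Its functions $e_k$ depend only on $s$ and on the noise in its node rows.*

*Proof.* The point $x$ is exactly stationary after each $\lambda_j$ is changed by at most $\bar\varepsilon$. This amounts to changing the constant term of each piece by at most $\bar\varepsilon$. We apply Lemma 4.1 to this perturbed network.

In a channel, stationarity for the plus pieces gives
$$
|y_1|\le\tfrac\kappa2+\Lambda_1+\tfrac\kappa4+\bar\varepsilon,\qquad |y_k|\le\tfrac12|y_{k-1}|+\lambda_{k,+}+\bar\varepsilon\quad(k\ge2).
$$
By induction, $|y_k|\le2\Lambda_k$. So the last nodes satisfy $|y_k|\le4\Lambda_*$ and $|Z_k|\le6\Lambda_*$.

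*Step 1: the upper nodes.* Let $\mathcal B$ be the set of all upper nodes, so that $E_k=0$. We check the four conditions of Lemma 4.1.

- Condition (a) holds because its left side is at most $4Nd\Lambda_*$.
- Stationarity gives $|y_k|\le2\Lambda'$ at clipping and inner nodes. At outer nodes, the zero piece gives $|y_k|\le2\Lambda''$. Since $|b_k|\le2P$, the sum in (b) is at most $4n_0P\Lambda''<1/2$.
- Clipping and inner pieces have magnitude at most $8Nd\Lambda_*$ at $\hat Z$, and outer pieces have magnitude at most $Q\Lambda'$. This gives (c).
- Condition (d) holds because $\tilde p_k>0$ by (4.7), and upper nodes enter later pieces with nonnegative coefficients.

So every upper piece in the support is maximal in the perturbed network. Dividing by the prefactors of the nodes turns the perturbation into an error of at most $Q^{O(1)}4^K\bar\varepsilon\le c^2/2$. This proves admissibility.

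For a clipping piece $t$ in the support, we likewise get $(t-v_i)^2\le\min_{t'}(t'-v_i)^2+c^2$, where $t'$ runs over the grid. This implies $|t-{\rm clip}(v_i)|\le2c$.

By (4.3) and (4.7), $|X_k/P-1|\le c$ at clipping and outer nodes, and $|X_k/P-\theta_\tau|\le3c$ at the inner nodes of $\tau$. The coefficient of $Z^{i,q}$ in a clipping piece is $(t-2)/4$. In an inner piece, it is $\eta\mu_\tau/(8w_i)$ times the coefficient of $v_i$ in the corresponding inner term. Let $\bar t_i$ be the $\theta$-average of $t$. Then (3.3) gives
$$
\Big|4F_i-(\bar t_i-2)-\frac{\eta G_i}{2w_i}\Big|\le3c+\tfrac32\eta c\le4c .
$$
This proves (4.8). The same computation applies to $\theta'$. In particular, $F_i\in[-\frac56,-\frac16]$.

*Step 2: the channels.* Let $\mathcal B$ consist of the nodes of one channel of $v_i$, and let $L=K_i$. Then $E_L=PF_i$, and $E_k=0$ for $k<L$.

- Condition (a) concerns only node $1$, where its left side is at most $\kappa/2$.
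- The sum in (b) is at most $4P\sum_k\Lambda_k\le48\beta+4PL\Lambda_*<1/2$.
- We have $|\hat Z_k-\kappa2^{-k}z_k(y)|\le2\bar\varepsilon$, where $y$ is the input. So the two pieces of node $k$ differ by at most $\kappa4^{1-k}+4\bar\varepsilon$, which gives (c).
- By (4.7) and the range of $F_i$, we have $\tilde p_1\ge\dots\ge\tilde p_L>0$. The recursion reads $X_k=\tilde p_k+\frac12\sigma_{k+1}X_{k+1}$, where $\sigma_k:=\theta_{k,+}-\theta_{k,-}$. Backward induction gives $0<X_k<2\tilde p_k$, which is (d).

Lemma 4.1 now completes part (a). It also gives $Z=\hat Z$ on the channel. Therefore $\sigma_k={\rm sgn}\,z_{k-1}(y)$ whenever $|z_{k-1}(y)|>2^{k+1}\bar\varepsilon/\kappa$, and this threshold is below $\iota$. Unrolling the recursion, we find at the input row
$$
b-r=(Bx)_{\rm input}=\tfrac\kappa2\sigma_1X_1=\kappa\sum_{k=1}^Lp_k2^{-k}\pi_k+\beta F_i\delta_i\pi_L .\tag{4.9}
$$

Let $\chi^{-1}$ be the inverse of $\chi$ restricted to $[-1,1]$. It is $2$-Lipschitz on $[-0.1,0.1]$. Define
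$$
e_k(y):=\frac{P_k-\xi_k+\chi^{-1}\big(\kappa2^{-k}z_k(y)-\Lambda_k\big)}{P}-1 .
$$
By (4.7), $|e_k|\le\omega^2$, and its Lipschitz constant is at most $\kappa/P\le\omega^2$. Since $|r_k|<1$, we have $p_k=P_k-\xi_k+\chi^{-1}(Z_k-\Lambda_k)$. So $|p_k/P-1-e_k(y)|\le4\bar\varepsilon\le\iota$, and (4.9) implies (4.5). ∎

**Lemma 4.4.** *Fix $s\in[1,2]$ and a network with $|\hat\gamma-\gamma|\le c\gamma_0$. Condition on node noise that satisfies (4.7). With probability at least $1-6d\exp(-K^2/(2C^2))$, every $\bar\varepsilon$-first-order point of (4.1) gives an equilibrium $(v,\theta)$, and every $\bar\varepsilon$-second-order point gives an equilibrium $(v,\theta')$ with $\theta'$ pure.*

*Proof.* Apply Lemma 4.2 to each channel. The channels have independent input noise. For each $i$, consider the averages of $U$, $W$ and $\chi'(b)$ over its $N$ channels. By Hoeffding's inequality, all $3d$ averages are within $\beta^2$ of their means with the stated probability.

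On this event, Lemmas 4.2 and 4.3(c) and the choice of $\beta$ give, for every $\bar\varepsilon$-first-order point,
$$
\Big|\frac1{N\beta\delta_i}\sum_qz_{K_i}(y^{i,q})-\gamma F_i\Big|\le c\gamma_0,\qquad 
\frac1N\sum_q\chi'(r^{i,q})\big(\pi^{i,q}_{K_i}\big)^2\le-\frac{\gamma_0}2 .\tag{4.10}
$$
Here $r^{i,q}$ and $y^{i,q}$ belong to the input row of channel $q$.

We have $|Z^{i,q}-\kappa\delta_iz_{K_i}(y^{i,q})|\le2\bar\varepsilon$ and $w_i=\delta_i^2$. So (4.6) and the first inequality in (4.10) yield $|v_i-2-4F_i|\le9c$. Together with (4.8), this gives
$$
\Big|v_i-{\rm clip}(v_i)-\frac{\eta G_i}{2w_i}\Big|\le15c .\tag{4.11}
$$
Any bound below $\eta^2/2=32c$ in (4.11) implies the conditions of Definition 3.1. Indeed, $|G_i|\le w_i$ gives $|v_i|\le1+\eta$, and $\pm G_i\ge\eta w_i$ gives $\pm(v_i-{\rm clip}(v_i))>0$.

Now let $x$ be an $\bar\varepsilon$-second-order point. Define $\theta'$ by choosing one piece from the support at each upper node, and by keeping $\theta$ on the channels. Let $x'$ be obtained from (4.3) with the same $p$, and let $F_i'$ be its loads.

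The vector $x'-x$ is supported in ${\rm supp}(x)$. Its norm is $Q^{O(1)}$, since all node totals are at most $4P$. The vector $B(x'-x)$ vanishes on node rows. By (4.9), it equals $\beta\delta_i(F_i'-F_i)\pi_{K_i}^{i,q}$ on input rows. The Hessian of the smooth part of (4.1) is $B^\top{\rm Diag}(\chi'(r))B$. So the second-order condition and (4.10) give
$$
-\bar\varepsilon\|x'-x\|^2\le-\frac{N\gamma_0\beta^2}{2}\sum_iw_i(F_i'-F_i)^2 .
$$
Hence $(F_i'-F_i)^2\le Q^{O(1)}4^K7^{-K}\le c^2$. By Lemma 4.3(b), inequality (4.11) holds for the force of $\theta'$ with the bound $19c$. Thus $(v,\theta')$ is an equilibrium, and $\theta'$ is pure on all switches. ∎

**Theorem 4.1.** *Suppose that Assumption 1.1 holds. From a line instance, one can compute in polynomial time a rational matrix $A\in\mathbb R^{m\times n}$ with $AA^\top=I$, a one-sparse rational vector $x^{\rm true}$, and rationals $\lambda_0,\varepsilon_0>0$. The quantities $m$, $n$, $\|x^{\rm true}\|$, $1/\lambda_0$ and $\log(1/\varepsilon_0)$ are polynomially bounded in the size of the instance.*

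*With probability at least $0.99$ over $b=Ax^{\rm true}+\xi$, the following hold simultaneously for all $\lambda\in[\lambda_0,2\lambda_0]$.*

- *(i) Every $\varepsilon_0$-second-order point of (1.1) yields an end.*
- *(ii) Every $\varepsilon_0$-first-order point of (1.1) yields an end or a collision.*

*In both cases the solution is computed in polynomial time, either from the support of the point or from any vector within $\ell_\infty$-distance one of it.*

*Proof.* *The design.* Let $A_1$ be block diagonal, with one block $B\,{\rm Diag}(\lambda_0/\lambda_j)$ for each gain. Choose $\lambda_0=Q^{-O(1)}$ so that $\lambda_0\le\Lambda_*/2$ and the absolute entries of $A_1$ sum to at most $1/2$.

Let $\bar b$ have the entries $M$ and $-P_k$ specified in Subsection 4.3. Append the column $a_0:=\lambda_0\bar b/(2\|\bar b\|_1)$. Let $x^{\rm true}$ have the single nonzero entry $2\|\bar b\|_1/\lambda_0$, on this column. Then $Ax^{\rm true}=\bar b$.

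The matrix $I-A_1A_1^\top-a_0a_0^\top$ is diagonally dominant. It is therefore a combination, with rational coefficients in $[0,1]$, of matrices $uu^\top$ in which $u$ has one or two nonzero entries, each $\pm1$.

Each coefficient is a sum of polynomially many squares of rationals in $[0,\lambda_0/4]$. To see this, write it as $p/q=pq/q^2$, expand $pq$ in base four, and split each resulting square into $\lceil4/\lambda_0\rceil^2$ equal squares. Appending the corresponding multiples of the vectors $u$ gives a matrix $A$ with $AA^\top=I$.

Set $\varepsilon_0:=8^{-K}$. Every appended column has ℓ₁-norm at most $\lambda_0/2$, so $|\nabla_jf|\le\lambda_0/2$ for it. Its coordinate therefore vanishes at every $\varepsilon_0$-first-order point.

*The probability.* Take a grid in $[\lambda_0,2\lambda_0]$ with spacing at most $\varepsilon_0$ and at most $8^K+1$ points. For each grid value $s\lambda_0$, some gain satisfies $|\hat\gamma-\gamma|\le c\gamma_0$. By a union bound, (4.7) and the conclusion of Lemma 4.4 for all grid values hold with probability at least
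$$
0.995-(8^K+1)\,6d\exp\big(-K^2/(2C^2)\big)\ge0.99 .
$$

*Decoding.* Assume this event. Let $\tilde x$ be an $\varepsilon_0$-point of either order for some $\lambda\in[\lambda_0,2\lambda_0]$. It is a $2\varepsilon_0$-point for the nearest grid value $s\lambda_0$.

On the block with the matching gain, put $x_j:=\lambda_0\tilde x_j/\lambda_j$. In these variables, that block of $\varphi/s$ is exactly (4.1). The change of variables multiplies both tolerances by $Q^{O(1)}$. So $x$ is an $\bar\varepsilon$-point of the same order. Lemma 4.4 gives an equilibrium, which is pure in case (i).

By Lemma 4.3(a), each clipping node has a piece $t$ in ${\rm supp}(\tilde x)$, and every such $t$ has the sign of $v_i$ when $|v_i|\ge2/3$. Lemma 3.1 now gives the solution. We run this procedure on all blocks and check the answers, preferring an end to a collision.

Finally, each clipping node has at most $3/c$ pieces and $X_k\ge P/2$. So one of its pieces has $\tilde x_j\ge x_j\ge Pc/6>2$. If $\|\hat x-\tilde x\|_\infty\le1$, then some piece of the node has $\hat x_j>1$, and every such piece lies in ${\rm supp}(\tilde x)$. Hence $\hat x$ suffices for decoding. ∎

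For the computational consequences, an algorithm receives rational $A$ and $\lambda$, and reads as many binary digits of $b$ as its running time allows. We call the noise *efficiently samplable* if polynomially many such digits can be generated in polynomial time with negligible error in total variation. Gaussian noise and Student's t noise with a fixed integer number of degrees of freedom are examples.

**Corollary 4.1.** *Suppose that Assumption 1.1 holds and that the noise is efficiently samplable. Consider randomized algorithms that, for all $A$ with $AA^\top=I$, all one-sparse $x^{\rm true}$ and all $\lambda>0$, succeed with probability at least $1/2$ over the noise and their own randomness. Suppose their running time is polynomial in the encoding length, in $\|x^{\rm true}\|$, in $1/\lambda$ and, where a tolerance is given, in $\log(1/\varepsilon)$.*

- *(i) If such an algorithm finds a weak $(\varepsilon,\varepsilon^{1/2})$-2o point, then every problem in PLS has a randomized polynomial-time algorithm. The same follows if it finds the support of an exact second-order point, or a vector within distance one of such a point. This includes local minimizers.*
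- *(ii) The same statements hold with weak $\varepsilon$-1o points, first-order points and UEOPL.*

*Proof.* By Lemma 2.2, it suffices to solve a line instance. Build the data of Theorem 4.1, sample $b$, and run the algorithm with $\lambda=\lambda_0$. For weak points, take $\varepsilon=\varepsilon_0^2/(16n)$ and apply Lemma 2.1. The decoded answer is correct with probability at least $0.48$, and it can be checked. Repetition amplifies the success probability. ∎

## 5 Conclusions

For ℓ₁-regularized Student's t-regression with noisy responses and a worst-case design, reaching the relaxed second-order condition is PLS-hard, and reaching first-order stationarity is UEOPL-hard. On our instances, the gradient and Hessian of $f$ have Lipschitz constants at most $2$ and $3$, so the polynomial bounds in $1/\varepsilon$ of [24] apply. Under the assumptions of Corollary 4.1, no polynomial-time method can guarantee an output near an exact second-order point unless PLS has randomized polynomial-time algorithms.

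The scope of the result is limited in three ways. The design is adversarial and unperturbed, and its columns have unequal norms, so we make no claim about Gaussian or random partial cosine designs. The reduction chooses $\lambda_0$, so the rule $\lambda=0.1\|\nabla f(0)\|_\infty$ used in the experiments of [24] is not covered. For first-order points we obtain UEOPL-hardness, and we do not know whether CLS-hardness survives the noise.

## Appendix A. Proof of Lemma 4.2

Implicit constants depend only on the noise law. By (4.4), $L\omega\le\beta^2$.

The function $z_L$ is a triangle wave of amplitude $\delta$, with slopes $\pm1$ and kinks in $2\delta\mathbb Z$. It has a primitive bounded by $\delta^2$. For $k<L$, the value $|z_k(y)|$ is the distance from $y$ to the zero set of $z_k$. That set has $2^k$ points, all in $2\delta\mathbb Z$.

*Step 1: the state equation.* In a state, $|z_{k-1}(y)|\sigma_k$ is within $2\iota$ of $z_{k-1}(y)$. Multiply $z_k=|z_{k-1}|-2^{-k}$ by $\pi_k$ and sum over $k$ to get
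$$
\Big|\sum_k2^{-k}\pi_k-y+z_L(y)\pi_L\Big|\le2L\iota .
$$
With $\tilde h:=\sum_ke_k(y)2^{-k}\pi_k$, condition (4.5) therefore implies
$$
\big|\,r+\beta(y+\tilde h)-b-\beta\big(z_L(y)-F\delta\big)\pi_L\big|\le\beta^2\delta .\tag{A.1}
$$

*Step 2: a reference point.* Let
$$
\mathcal G:=\{y\in[-1,1]:\ |z_k(y)|\ge\omega2^{-k}\text{ for }0\le k<L\}.
$$
Its complement in $[-1,1]$ has measure at most $2L\omega$. On $\mathcal G$, put $h:=\sum_ke_k2^{-k}z_k'$.

Let $y^0\in\mathcal G$, and let $(y,\sigma)$ satisfy the sign condition of a state. If $|y-y^0|\le\omega2^{-k}$, then $\pi_k=z_k'(y^0)$, because $\iota<\omega\delta$. Hence
$$
|\tilde h-h(y^0)|\le\omega^2|y-y^0|+2\omega^2\!\!\sum_{k:\ \omega2^{-k}<|y-y^0|}\!\!2^{-k}\le5\omega|y-y^0| .\tag{A.2}
$$
In particular, $h$ is $5\omega$-Lipschitz on $\mathcal G$. Extend it to $\mathbb R$ with the same Lipschitz constant and with $|h|\le\omega^2$.

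The map $T(r):=r+\beta\chi(r)+\beta h(\chi(r))$ is an increasing bi-Lipschitz bijection. Almost everywhere, $T'=1+\beta\chi'+O(\omega)$ and $T'\in[\frac12,2]$. Define
$$
r^0:=T^{-1}(b),\qquad y^0:=\chi(r^0),\qquad U:=\big(1+\beta\chi'(r^0)\big)\,z_L(y^0)/\delta .
$$
Let $\mathcal E_1$ be the event that ${\rm dist}(y^0,2\delta\mathbb Z)\le7\beta\delta$. Let $\mathcal E_2$ be the event that $y^0\notin\mathcal G$. We take $W$ to be a large constant times $\beta^2+\beta\mathbf 1_{\mathcal E_1}+\mathbf 1_{\mathcal E_2}$.

*Step 3: the two inequalities.* On $\mathcal E_2$, both left sides in the lemma are $O(1)$, which suffices.

Outside $\mathcal E_2$, substitute $b=T(r^0)$ in (A.1). Using (A.2) and $|y-y^0|\le2|r-r^0|$, we obtain $|r-r^0|\le3\beta\delta$ and $|y-y^0|\le6\beta\delta$. So both left sides are $O(\beta)$, which suffices on $\mathcal E_1$. Inserting these two bounds in (A.1) again gives
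$$
r-r^0=\beta\big(z_L(y^0)-F\delta\big)\pi_L+O(\beta^2\delta).
$$

Outside $\mathcal E_1\cup\mathcal E_2$, the points $y$ and $y^0$ lie in the same linear piece of $z_L$, and ${\rm dist}(y,2\delta\mathbb Z)>\beta\delta>\iota$. So $\pi_L=z_L'(y^0)\in\{\pm1\}$, and
$$
z_L(y)=z_L(y^0)+\pi_L(y-y^0)=z_L(y^0)+\beta\chi'(r^0)\big(z_L(y^0)-F\delta\big)+O(\beta^2\delta).
$$
Both $r$ and $r^0$ are within $2\beta$ of $b$. Hence $\chi'(r)$ and $\chi'(r^0)$ equal $\chi'(b)+O(\beta)$, and both left sides are $O(\beta^2)$.

*Step 4: the expectations.* The variable $r^0$ has the bounded density $\rho(T(r)-M)T'(r)$. For small $t$, the inequality $|\chi'(r)|<t$ forces $\big||r|-1\big|=O(t)$ or $1/|r|=O(\sqrt t)$. Assumption 1.1 thus gives
$$
\mathbb P\big(|\chi'(r^0)|<t\big)=O(t^{2\zeta}).\tag{A.3}
$$

The function $\chi$ has three monotone branches. So for every set $Y$ of measure $|Y|$,
$$
\mathbb P(y^0\in Y)=O\big(t^{2\zeta}+|Y|/t\big).
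$$
Taking $t=|Y|^{1/2}$ gives $O(|Y|^\zeta)$. Therefore $\mathbb P(\mathcal E_1)=O(\beta^\zeta)$ and $\mathbb P(\mathcal E_2)=O((L\omega)^\zeta)=O(\beta^2)$. This proves $\mathbb EW=O(\beta^{1+\zeta})$.

In the integral for $\mathbb EU$, replace $T'$ by $1+\beta\chi'$ and discard the set where $|\chi'|<\omega$. By (A.3), the error is $O(\omega^{2\zeta})$. What remains is
$$
\frac1\delta\int\Theta(r)\,z_L(\chi(r))\,\chi'(r)\,dr,\qquad 
\Theta:=\rho(T-M)\,\frac{(1+\beta\chi')^2}{\chi'}\,\mathbf 1_{\{|\chi'|\ge\omega\}} .
$$
Since $T$ is increasing, $\rho(T-M)$ has the same total variation as $\rho$. The function $\chi'$ has finitely many intervals of monotonicity. So $\Theta$ has compact support and total variation $O(1/\omega)$.

Integration by parts, using the primitive of $z_L$, bounds the last expression by $O(\delta/\omega)=O(\omega)$. Hence $|\mathbb EU|=O(\omega^{2\zeta})=O(\beta^2)$. ∎
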